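# Learning Chain Policies without Demonstrations: Sample Complexity under Worst-Case Sensor Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Siegelmann and Mallada showed that a chain policy storing $O((3/\rho)^d\log(R/c))$ trajectories practically stabilizes an exponentially stabilizable Lipschitz system, where the margin $\rho$ shrinks as the required rate approaches the attainable one. Their construction is handed a stabilizing input at every sampled state. We determine the cost of doing without these demonstrations when states are set and measured with worst-case relative error $\nu$. We consider control-affine plants with bounded inputs, an equilibrium common to all inputs, and a max-norm Lipschitz bound of at least twice the attainable rate. The required rate is close to the attainable one, and $R/c$ is large.

For $\nu$ below a small multiple of $\rho$, the original order of demonstrations still suffices. Without them, given at least four states and two inputs, every learner needs $\exp(\Omega(\nu/\rho^2))/\log^3(1/\rho)$ trajectories, whatever controller it returns. A chain policy can be learned from $\exp(O(1+\nu/\rho^2))\,\rho^{-2d}\log(R/c)$ trajectories, so the order of the exponent is sharp. In the same dimensions and with exact data, a search that sees only the norms of rollouts from one state needs $\exp(\Theta(1/\rho))$ rollouts in the worst case to find one verified input.

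## I. Introduction

The amount of data needed to control an unknown plant depends on what the data are assumed to contain. For *linear systems*, several limits are known. Learning to stabilize can have a cost exponential in the state dimension [2], [3]. Under worst-case bounded noise, identifying an impulse response in $\ell_1$ takes time exponential in its length [4], [5]. Exact noise ceilings have recently been found for scalar stabilization experiments [6].

For *nonlinear systems*, Siegelmann and Mallada [1] proposed nonparametric chain policies, which replay stored input segments selected by a normalized nearest-neighbor rule. Suppose that the plant is $L$-Lipschitz and can be stabilized at rate $\lambda$ with gain $K$. They show that $O((3/\rho)^d\log(R/c))$ stored trajectories bring a ball of radius $R$ to a ball of radius $c$ at any rate $\alpha<\lambda$, where

$$
\rho=\frac{1-Ke^{-(\lambda-\alpha)\tau}}{1+e^{(L+\alpha)\tau}}\tag{1}
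$$

and $\tau$ is the segment length. A related bound holds for stability verification [7]. The number of expert episodes needed to certify a learned controller is studied in [8].

The count in [1] includes only trajectories that already decay at the desired rate. Its proof takes such an input as given at each center, and its algorithm looks for one by sampling. Sampling-based search can be exponential in the number of time steps [9]–[11], and demonstrations can give exponential savings in finite decision processes [12]. These results do not tell us how many experiments an arbitrary learner needs for a Lipschitz plant of fixed dimension. In particular, they leave open whether the bound of [1] can be upgraded to count all the data collected.

We show that it cannot, at the sensor accuracy that the policy itself tolerates. The hard plants can be accelerated only by following a hidden tube of relative width about $\rho$. By Lipschitz continuity, the tube changes the vector field by only about $\rho$. A sensor with error $\nu$ therefore notices it only after the state has spent time $\nu/\rho$ inside. The tube turns every $\rho$ units of time, so the learner must guess about $\nu/\rho^2$ turns before it sees anything.

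**Contributions.** The results concern the plants of Definition 1 under Assumption 1. The lower bounds take $\alpha$ close to $\lambda$, and those in items 1 and 3 take $R/c$ large.

1. **Cost of missing demonstrations:** For $d\ge4$, at least two inputs, and $\nu$ below a small multiple of $\rho$, the minimax number of trajectories is $\exp(\Theta(\nu/\rho^2))$, up to factors polynomial in $1/\rho$ and $\log(R/c)$. The lower bound covers adaptive randomized learners, and a chain policy attains the upper bound. For $d\ge3$ and one input, our lower bound loses a factor $\log^2(1/\rho)$ in the exponent.
2. **Cost of search with exact data:** In the same dimensions, and with the same loss, a norm-guided search at one center needs $\exp(\Theta(1/\rho))$ rollouts. This is doubly exponential in $\tau$.
3. **Necessary sensor accuracy:** Demonstrations suffice for $\nu\le\rho/3$. For $d\ge2$ and $\nu$ above a constant multiple of $\rho$, some plants admit no adequate controller even when they are known.

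Several ingredients come from earlier work. The hard plant is a continuous version of the combination locks of reinforcement learning [13]. Hiding all but the best-aligned inputs behind bounded noise is the mechanism of [4], [5], which we implement by shadowing [14]. The tube adapts the unpredictable paths of [15], [16], used for detection lower bounds in [17]. The upper bound uses sum-up rounding [18] and a finite abstraction of the kind used in symbolic control [19]. All the versions needed here are proved below.

**Organization.** Section II states the model. Section III proves the upper bounds, Section IV constructs the hard plants, and Section V derives the lower bounds. Section VI concludes.

**Notation.** $\|\cdot\|$ is the maximum norm, as in the covering argument of [1], and $B_r(x)$ is its closed ball. We write $[a]_+=\max\{a,0\}$, $\operatorname{med}$ for the median of three numbers, and $\mathbf e_1$ for the first unit vector.

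## II. Preliminaries

We consider

$$
\dot x=f(x,u)=F_0(x)+\sum_{j=1}^m u_jF_j(x),\qquad x\in\mathbb R^d,\quad u\in[-1,1]^m,
$$

with measurable inputs and solutions $\phi(t,x,u)$.

### A. Plants and Margin

**Definition 1 (Plant Class).** The class $\mathcal F$ consists of the plants with the following properties:

1. For each $u\in[-1,1]^m$, the map $f(\cdot,u)$ is $L$-Lipschitz and $f(0,u)=0$.
2. Each $x$ has an input $u$ with $\|\phi(t,x,u)\|\le Ke^{-\lambda t}\|x\|$ for all $t\ge0$. Such an input is a **demonstration** at $x$.

The first property gives $\|f(x,u)\|\le L\|x\|$, the estimate that [1] uses between decision times.

**Assumption 1 (Parameters).** $K>1$, $\;0<\lambda/2\le\alpha<\lambda\le L/2$, and $R\ge2c>0$.

We rescale time so that $L=1$. The letters $C$ and $\kappa$ denote large and small positive constants, which may change from line to line. They depend only on $d,m,K,\lambda$, as does the meaning of "sufficiently small". Set

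$$
\eta=\lambda-\alpha,\qquad \tau_0=\frac{\ln K}{\eta},\qquad \tau=\tau_0+\frac1{1+\alpha},
$$

and define $\rho$ by (1). Then

$$
Ke^{-\eta\tau}+\rho e^{(1+\alpha)\tau}=1-\rho,\tag{2}
$$

$$
\frac{\eta\,e^{-(1+\alpha)\tau_0}}{9(1+\alpha)}\le\rho\le\frac{\eta\,e^{-(1+\alpha)\tau_0}}{e(1+\alpha)}<\frac1{10}.\tag{3}
$$

For the upper bound, note that a horizon $\tau_0+s$ makes the right side of (1) at most $\eta se^{-(1+\alpha)(\tau_0+s)}$. For the lower bound, use $1-e^{-t}\ge(1-e^{-1})t$ on $[0,1]$. Thus no other horizon improves $\rho$ by a factor of four. Also, $\ln(1/\rho)=\Theta(1/\eta)$ as $\eta\to0$.

### B. Sensors, Controllers and Learners

Fix an accuracy $\nu\ge0$. A **reading** of $x$ is any $\hat x$ with $\|\hat x-x\|\le\nu\|x\|$.

**Definition 2 (Adequate Controller).** A controller chooses, at decision times $0=t_0<t_1<\cdots\to\infty$, the next input segment and its duration from all readings so far. It is **adequate** for $f$ if, for every $x(0)\in B_R(0)$ and every choice of readings,

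$$
\|x(t)\|\le Me^{-\alpha t}\|x(0)\|+c\qquad\forall t\ge0,\tag{4}
$$

where $M=\max\{8K,\;e^{\alpha\tau}(1+\tau e^{\tau})\}$.

For small $\eta$, $M$ is the overshoot constant of [1, Theorem 3]. Our upper bounds achieve $8K$.

A **chain policy** [1] stores finitely many triples $(x_i,r_i,v_i)$, each consisting of a center, a radius and an input segment. Given a reading $\hat x$, it plays the segment that minimizes $\|\hat x-x_i\|/r_i$ if this minimum is at most one. Otherwise it plays a default segment. In [1], a triple of duration $\tau_i$ must pass the decrease test

$$
e^{\alpha\tau_i}\big(\|\phi(\tau_i,x_i,v_i)\|+r_ie^{\tau_i}\big)\le\|x_i\|-r_i.\tag{5}
$$

**Definition 3 (Sample Complexity).** In an **experiment** $(\xi,u,T)$, the plant starts at some state of which $\xi$ is a reading. It receives the input $u$ on $[0,T]$, and a reading is recorded at every time. The experiment counts as $\lceil T/\tau\rceil$ trajectories. An *error rule* fixes such an initial state and record for every experiment.

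A **learner** knows the parameters, chooses experiments adaptively and possibly at random, and returns a controller. We write $N^*(\nu)$ for the least budget $N\ge1$ of trajectories with which some learner, for every $f\in\mathcal F$ and every error rule, returns an adequate controller with probability at least $1/2$.

## III. Chain Policies under Sensor Errors

Both policies in this section use the same kind of grid. Let $\nu\le\varepsilon\le1/30$ with $\varepsilon>0$. Form $G$ by taking a maximal $\varepsilon2^j$-separated subset of each shell $\{2^j\le\|x\|<2^{j+1}\}$, $j\in\mathbb Z$. Each shell contributes at most $C\varepsilon^{-d}$ points, and the balls $B_{\varepsilon\|g\|}(g)$ cover $\mathbb R^d\setminus\{0\}$. The policies store triples $(g,\varepsilon\|g\|,v_g)$ for $g$ in

$$
G_0=\{g\in G:\ c_0\le\|g\|\le R_0\}.
$$

The zero trajectory satisfies (4), and no other trajectory reaches zero. At each decision time we give a nonzero state $x$ a **label** $g\in G$. If the policy selects a center, that center is the label. Otherwise the label is any grid point whose ball contains the reading, and it lies outside $G_0$. In both cases $\|x\|\le\frac{1+\varepsilon}{1-\varepsilon}\|g\|$, so

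$$
\|x-g\|\le3\varepsilon\|g\|.\tag{6}
$$

### A. With Demonstrations

The first result is the construction of [1, Theorem 3] with smaller radii. It serves as our baseline.

**Proposition 1 (Demonstrations Tolerate Errors of Order $\rho$).** *If $\nu\le\rho/3$, then demonstrations at $C\rho^{-d}\ln(R/c)$ fixed states give an adequate chain policy for any $f\in\mathcal F$.*

*Proof.* Take $\varepsilon=\rho/3$, $c_0=c/(9K)$ and $R_0=2R$. Let $v_g$ be a demonstration at $g$, cut at time $\tau$. The default is $u=0$ for one unit of time.

If $x$ has label $g\in G_0$, then (6) and Grönwall's inequality give

$$
e^{\alpha t}\|\phi(t,x,v_g)\|\le\big(Ke^{-\eta t}+\rho e^{(1+\alpha)t}\big)\|g\|.
$$

By (2), this is at most $(1-\rho)\|g\|\le\|x\|$ at $t=\tau$, and at most $3K\|x\|$ before. If the label has norm below $c_0$, the state stays in $B_{3c_0}(0)$ during the default segment.

By induction, $\|x(t_n)\|\le\max\{e^{-\alpha t_n}\|x(0)\|,3c_0\}\le R$, and no label has norm above $R_0$. The bounds between decision times now give (4). ∎

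### B. Without Demonstrations

We first restrict the inputs that have to be tried.

**Lemma 1 (Rounding).** *Let $0=s_0<s_1<\cdots$ have nondecreasing gaps, with $s_{i+1}-s_i\le\Delta e^{\lambda s_i/2}$. For each $f\in\mathcal F$ and each $x$, there is an input $v$ with a constant value in $\{\pm1\}^m$ on each $(s_i,s_{i+1}]$ such that*

$$
\|\phi(t,x,v)\|\le\big(Ke^{-\lambda t}+C_0\Delta e^{t}\big)\|x\|\quad\forall t\ge0,\qquad C_0=mK(1+2/\lambda).
$$

*Proof.* Let $u$ be a demonstration at $x$, with trajectory $x(t)$, and put $E_j(t)=\int_0^t(v_j-u_j)$. Since the gaps do not decrease, we can choose the signs successively so that $|E_j(s_{i+1})|\le s_{i+1}-s_i$. Each $E_j$ is monotone between consecutive $s_i$, so $|E_j(t)|\le\Delta e^{\lambda t/2}$.

For $j\ge1$, the field $F_j$ is half the difference of two fields $f(\cdot,u)$. It is therefore 1-Lipschitz and vanishes at zero. Integration by parts gives

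$$
\Big\|\int_0^t(v_j-u_j)F_j(x(s))\,ds\Big\|\le|E_j(t)|\,\|x(t)\|+\int_0^t|E_j|\,\|\dot x\|\,ds\le\Delta K\Big(1+\frac2\lambda\Big)\|x\|.
$$

Summing over $j$ and applying Grönwall's inequality yields $\|\phi(t,x,v)-x(t)\|\le C_0\Delta e^t\|x\|$. ∎

The learner will try every rounded input of duration about $\rho+\nu/\rho$ and then chain the results.

**Theorem 1 (Learning by Short Experiments).** *For $0\le\nu\le\kappa\rho$,*

$$
N^*(\nu)\le C\rho^{-2d}\exp\!\Big(\frac{C\nu}{\rho^2}\Big)\ln\frac Rc .
$$

*The learner is deterministic and nonadaptive, and it returns a chain policy.*

*Proof.* **Step 1: Experiments.** Set

$$
C_1=C_0+40K,\quad \Delta=\frac{\rho}{3C_1},\quad \ell=\Big\lfloor\frac\nu{\Delta^2}\Big\rfloor+1,\quad h=\ell\Delta,\quad\varepsilon=h\Delta .
$$

For $\nu\le\Delta/4$ we have $h\le1/2\le\tau$ and $\max\{\nu,\Delta^2\}\le\varepsilon\le1/100$. Take $c_0=c/(8K)$ and $R_0=4KR$.

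A *word* is a $\{\pm1\}^m$-valued input of duration $h$ that is constant on consecutive slots of length $\Delta$. Run every word $v$ from every $g\in G_0$. This uses $2^{m\ell}|G_0|$ trajectories, which is within the claimed bound.

Let $\hat\phi(g,v)$ be the final reading. The initial and final errors together give $\|\hat\phi(g,v)-\phi(h,g,v)\|\le4\varepsilon\|g\|$. Define

$$
P(g,v)=G\cap B_{15\varepsilon\|g\|}\big(\hat\phi(g,v)\big).
$$

Every point of $P(g,v)$ lies within $20\varepsilon\|g\|$ of $\phi(h,g,v)$.

**Step 2: The policy.** Let $V_0(g)=\|g\|$ if $\|g\|\le R_0$, and $V_0(g)=\infty$ otherwise. Keep these values outside $G_0$. On $G_0$, iterate

$$
V_{j+1}(g)=\max\Big\{\|g\|,\ e^{\alpha h}\min_v\sup_{g'\in P(g,v)}V_j(g')\Big\}.\tag{7}
$$

The sequence is nondecreasing. Since there are finitely many words, its limit $V$ is a fixed point. Assign to each $g\in G_0$ a word $v_g$ that attains the minimum for $V$. The default is $u=0$ for time $h$.

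**Step 3: Bound on $V$.** We claim that $V_j(g_0)\le2K\|g_0\|$ for every $j$ and every $g_0\in G\cap B_{2R}(0)$.

Apply Lemma 1 at $g_0$ with $s_i=i\Delta$, and cut the resulting input $v$ into words $v^0,v^1,\dots$. Consider any sequence with $g_{n+1}\in P(g_n,v^n)$ that has at most $n_0=\lceil\tau/h\rceil$ steps. The errors $D_n=\|g_n-\phi(nh,g_0,v)\|$ satisfy

$$
D_{n+1}\le e^hD_n+20\varepsilon\|g_n\|.
$$

If $\|g_i\|\le2K\|g_0\|$ for all $i<n$, this gives $D_n\le40K\Delta e^{nh}\|g_0\|$. Using $nh\le\tau+h$ and $e^{(1+\alpha)h}\le3$, we obtain

$$
e^{\alpha nh}\|g_n\|\le\big(Ke^{-\eta nh}+\rho e^{(1+\alpha)\tau}\big)\|g_0\|\le2K\|g_0\|.\tag{8}
$$

By induction on $n$, (8) holds along the whole sequence, which therefore stays in $B_{R_0}(0)$. At $n=n_0$, the middle expression is at most $\|g_0\|$ by (2).

We now use induction on $j$. Unroll (7) along the words $v^n$, stopping as soon as $n=j$, $g_n\notin G_0$, or $n=n_0$. All intermediate terms $e^{\alpha ih}\|g_i\|$ are bounded by (8). In the first two cases, the terminal term $e^{\alpha nh}V_{j-n}(g_n)$ equals $e^{\alpha nh}\|g_n\|$ and is also bounded by (8). In the third case, the induction hypothesis bounds it by $2Ke^{\alpha nh}\|g_n\|\le2K\|g_0\|$. This proves the claim.

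**Step 4: Closed loop.** Let $g_n$ now be the label of $x(nh)$. By (6), we have $\|g_0\|\le2R$ and $\|g_{n+1}\|\le2\|g_n\|$.

If $g_n\in G_0$, then

$$
\|g_{n+1}-\hat\phi(g_n,v_{g_n})\|\le3\varepsilon\|g_{n+1}\|+3\varepsilon e^h\|g_n\|+4\varepsilon\|g_n\|\le15\varepsilon\|g_n\|,
$$

so $V(g_{n+1})\le e^{-\alpha h}V(g_n)$. If $\|g_n\|<c_0$, Step 3 gives $V(g_{n+1})\le4Kc_0=c/2$. Since a finite value excludes $\|g_n\|>R_0$, induction yields

$$
\|g_n\|\le V(g_n)\le\max\{2Ke^{-\alpha nh}\|g_0\|,\ c/2\}.
$$

Finally, $\|x(t)\|\le2\|g_n\|$ on $[nh,(n+1)h]$, and $e^{\alpha h}\|g_0\|\le2\|x(0)\|$. This proves (4) with overshoot $8K$. ∎

## IV. Plants with a Hidden Tube

For the lower bounds, set

$$
\beta=\alpha-\eta^2,\quad\theta=e^{29}K^2\rho,\quad\delta=24\theta,\quad b=\tfrac34-\beta,\quad\mu=1+\beta-\theta,\quad a=\mu+b=\tfrac74-\theta .
$$

By (3), sufficiently small $\eta$ satisfies

$$
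\eta\le\tfrac1{100},\qquad\theta\le\eta/4,\qquad\beta\ge\lambda/2,\qquad(\eta^2+\theta)\tau_0\le1.\tag{9}
$$

We assume (9) from now on. It implies $b\in[\frac14,\frac34]$, $\mu\in[1,\frac32]$ and $\delta\le\frac1{10}$.

Let $d\ge3$. Put

$$
(k,\Gamma)=\begin{cases}(2,\ 1)&\text{if } d\ge4\text{ and }m\ge2,\\ (1,\ \ln^2(1/\rho))&\text{otherwise.}\end{cases}\tag{10}
$$

### A. Construction

Write the first $k+2$ coordinates of $x$ as $(r,p,q)\in\mathbb R\times\mathbb R^k\times\mathbb R$. For $r>0$, let $y=p/r$ and $z=q/r$. The quantity $-\ln r$ acts as a clock, the input steers $y$, and $z$ determines the decay rate.

A **path** is a piecewise linear map $\gamma:\mathbb R\to\mathbb R^k$ with $\|\gamma\|\le1/20$ and $\|\gamma'\|\le1/20$. Define

$$
\psi(\zeta)=\operatorname{med}\big\{\zeta_1,\ [2-\|\zeta\|]_+,\ -[2-\|\zeta\|]_+\big\},\qquad
w(r,p)=\frac\delta8\,\psi\Big(\frac{y-\gamma(-\ln r)}\delta\Big),
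$$

$$
\sigma(z)=\min\big\{\lambda,\ \beta+\tfrac12[\,|z|-4\theta\,]_+\big\}.
$$

The function $\psi$ is 1-Lipschitz, is bounded by one, vanishes outside $B_2(0)$, and satisfies $\psi(t\mathbf e_1)=t$ for $|t|\le1$. In particular $|w|\le3\theta$. The rate $\sigma$ equals $\beta$ for $|z|\le4\theta$ and equals $\lambda$ for $|z|\ge4\eta$.

**Definition 4 (Tube Plant).** For $r>0$, the plant $f_\gamma$ is

$$
\begin{aligned}
\dot r&=-\sigma(z)\,r,\\
\dot p&=-\tfrac34p+\tfrac14r\,(u_1,\dots,u_k),\\
\dot q&=-\tfrac34q+r\operatorname{sat}\big(\operatorname{med}\{w,\ az-\theta,\ az+\theta\}\big),
\end{aligned}\tag{11}
$$

where $\operatorname{sat}$ clips to $[-\frac14,\frac14]$. Any further coordinates obey $\dot x_i=-\frac34x_i$. For $r\le0$, we set $\dot r=-\lambda r$ and $\dot x_i=-\frac34x_i$ for all other coordinates. The **blank plant** $\bar f$, with flow $\bar\phi$, is obtained by setting $w\equiv0$.

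For $|z|\le4\eta$ the clipping is inactive, and

$$
\dot z=A(z,w)+(\sigma(z)-\beta)z,\qquad A(z,w)=\operatorname{med}\{w-bz,\ \mu z-\theta,\ \mu z+\theta\}.\tag{12}
$$

Hence $\{|z|\ge4\theta\}$ and $\{|z|\ge4\eta\}$ are forward invariant. On the first of these sets, the median in (11) does not depend on $w$, so $f_\gamma=\bar f$ there.

Every coordinate other than $r$ satisfies $\frac d{dt}|x_i|\le-\frac34|x_i|+\frac14|r|$. For $0\le\lambda'\le\frac12$ and $Q\ge\|x(0)\|$, comparison therefore gives

$$
|r(t)|\le Qe^{-\lambda't}\ \text{on }[0,T]\quad\Longrightarrow\quad\|x(t)\|\le Qe^{-\lambda't}\ \text{on }[0,T].\tag{13}
$$

**Lemma 2 (Membership).** *For every path $\gamma$, we have $f_\gamma\in\mathcal F$.*

*Proof.* **Step 1: Lipschitz bound.** The field is continuous, affine in $u$, and zero at the origin. It is 1-Lipschitz on $\{r\le0\}$, so it suffices to check each component on $\{r>0\}$.

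Move along a segment at unit speed. Wherever $w\ne0$, we have $\|y\|\le\frac1{20}+2\delta$, and $y-\gamma(-\ln r)$ has speed at most $(1+\|y\|+\frac1{20})/r$. Thus $rw$ changes at rate at most $\frac18(\frac{11}{10}+3\delta)\le\frac14$.

The component $\dot q$ is built by maxima and minima from

$$
-\tfrac34q\pm\tfrac14r,\qquad(1-\theta)q\pm\theta r,\qquad-\tfrac34q+rw.
$$

Likewise, $-\dot r$ is built from $\lambda r$, $\beta r$ and $(\beta-2\theta)r+\frac12|q|$. All these functions are 1-Lipschitz, as are the remaining components.

**Step 2: Following the tube.** Suppose first that $r(0)=\|x(0)\|>0$. Ignoring the unused inputs, we have

$$
\dot y=-(\tfrac34-\sigma)y+\tfrac14u .
$$

Apply $u=0$ until time 12, so that $\|y(12)\|\le e^{-3}\le\frac1{20}$. From then on we prescribe the offset $\omega=y-\gamma(-\ln r)$. On $[12,13]$ it moves linearly to zero. If $z(13)\ge0$, it moves linearly to $\delta\mathbf e_1$ on $[13,14]$ and stays there. If $z(13)<0$, we use $-\delta\mathbf e_1$, and the analysis is symmetric.

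Prescribing $\omega$ makes $w$ a known function of time, which determines $r$ and $q$. The function $y=\gamma(-\ln r)+\omega$ is then produced by the input

$$
u=4\big(\dot\omega+\sigma\gamma'+(\tfrac34-\sigma)y\big),\qquad\|u\|\le4\big(\tfrac1{10}+\tfrac1{40}+\tfrac34\cdot\tfrac3{20}\big)<1 .
$$

**Step 3: Decay.** Assume $z(13)\ge0$. Since $w\ge0$ afterwards, $z$ stays nonnegative. From time 14 we have $w=3\theta$, and (12) gives

$$
\dot z\ge\theta\ \text{ for } z\in[0,2\theta],\qquad\dot z\ge\mu(z-\theta)\ \text{ for } z\in[2\theta,4\eta].\tag{14}
$$

So $z\ge4\eta$ from time $T^*=16+\mu^{-1}\ln(4\eta/\theta)$ onward. By (3) and (9),

$$
\ln\frac{4\eta}\theta\le(1+\alpha)\tau_0-25-2\ln K\le\mu\tau_0-24-2\ln K .
$$

As $\mu\le\frac32$, it follows that $T^*\le\tau_0-\ln K=(1-\eta)\tau_0$. Therefore

$$
(\lambda-\beta)T^*\le\eta(1+\eta)(1-\eta)\tau_0\le\ln K,
$$

and $r(t)\le Ke^{-\lambda t}r(0)$ for all $t$. By (13), the input is a demonstration.

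From any other nonzero initial state, apply $u=0$ until the first time, if there is one, at which $r(t)=e^{-\lambda t}\|x(0)\|$. Up to that time, (13) gives $\|x(t)\|\le e^{-\lambda t}\|x(0)\|$. At that time $r=\|x\|$, and Steps 2 and 3 apply. ∎

### B. Quiet Experiments

The plant amplifies small changes in $z$, so a learner might try to use it to magnify a brief contact with the tube. The next lemma shows that a small error in the initial state cancels this effect.

For an experiment $(\xi,u,T)$ with $\xi_1>0$, solve the first two equations of (11) from $\xi$, with $\sigma$ replaced by $\beta$. This gives a *reference curve* $(\bar r(t),\bar p(t))$ that does not depend on $\gamma$. Put $\bar w(t)=w(\bar r(t),\bar p(t))$.

**Definition 5 (Quiet Experiment).** An experiment is **quiet** for $\gamma$ if $\xi_1\le0$, or if

$$
\int_n^{\min\{n+1,T\}}|\bar w(t)|\,dt\le\frac\nu{40}\qquad\text{for all integers }0\le n<T .
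$$

**Lemma 3 (Masking).** *Let $0<\nu\le\theta/20$, and let $(\xi,u,T)$ be quiet for $\gamma$. Then $f_\gamma$ has a trajectory $\tilde x$ under $u$ that differs from $\bar\phi(t,\xi,u)$ on $[0,T]$ only in the coordinate $q$, and by at most $\nu|r(t)|$. In particular, the blank trajectory is a valid record of this experiment on $f_\gamma$. If $q=0$ at $\xi$, then $\tilde x(0)=\xi$.*

*Proof.* Let $r$ and $z$ refer to the blank trajectory. If $r(0)\le0$ or $|z(0)|\ge4\theta$, that trajectory also solves $f_\gamma$. Otherwise, by the symmetry $(z,w)\mapsto(-z,-w)$, we may assume $0\le z(0)<4\theta$.

**Step 1: Matching time.** Let $T_1$ be the first time at which $z=4\theta$, or $T$ if there is none. On $[0,T_1]$, the blank trajectory follows the reference curve and $\dot z=A(z,0)$.

The function $A(\cdot,0)$ has slope $-b$ on $[-z_0,z_0]$, where $z_0=\theta/a\ge4\theta/7$. It has slope $\mu$ on $[z_0,\infty)$, where it vanishes at $z_u=\theta/\mu$. Note that $z_u-z_0=\theta b/(\mu a)\ge\theta/11$.

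Let $T_0$ be the first time in $[0,T_1]$ at which $z\le z_0$, or $T_1$ if there is none. Solving the two linear equations shows that, for $t\in[0,T_1]$,

$$
\begin{aligned}
t\le T_0-1&\ \Longrightarrow\ z(t)\ge z_u-(z_u-z_0)e^{-1}\ge z_0+\theta/20,\\
t\ge T_0+1&\ \Longrightarrow\ 0\le z(t)\le z_0e^{-1/4}\le z_0-\theta/20 .
\end{aligned}\tag{15}
$$

Let $\tilde z$ solve $\dot{\tilde z}=A(\tilde z,\bar w(t))$ on $[0,T_1]$, with $\tilde z(T_0)=z(T_0)$.

**Step 2: Distance.** The difference $D=\tilde z-z$ satisfies $\dot D=\Lambda(t)D+E(t)$. Here $|E|\le|\bar w|$, and $\Lambda$ is a difference quotient of $A(\cdot,0)$, so $|\Lambda|\le\frac32$.

Consider the maximal interval containing $T_0$ on which $|D|\le\theta/20$. On it, (15) gives $\Lambda=\mu$ before $T_0-1$ and $\Lambda=-b$ after $T_0+1$. Moving away from $T_0$ in either direction, the equation thus contracts at rate at least $\frac14$, except during one unit of time. Variation of constants and quietness give

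$$
|D(t)|\le e^{7/4}\,\Big|\int_{T_0}^te^{-|t-s|/4}\,|\bar w(s)|\,ds\Big|
\le e^{7/4}\Big(1+\frac1{1-e^{-1/4}}\Big)\frac\nu{40}\le\frac45\nu .
$$

This is strictly less than $\theta/20$, so the interval is all of $[0,T_1]$.

**Step 3: The trajectory.** We check that $|\tilde z|\le4\theta$ on $[0,T_1]$. If $z(0)\le z_u$, then $0\le z\le\theta$ and $T_1=T$, so Step 2 suffices. If $z(0)>z_u$, then $T_0=T_1$ and $|\tilde z(T_1)|\le4\theta$. The bound then holds at earlier times too, because $|\tilde z|$ increases whenever it exceeds $4\theta$.

It follows that $\sigma(\tilde z)=\beta$. Replacing $q$ by $r\tilde z$ in the blank trajectory therefore gives a solution of $f_\gamma$ on $[0,T_1]$. If $T_1<T$, the two trajectories meet at $T_1$ with $z=4\theta$ and coincide afterwards. Finally, $z(0)=0$ implies $T_0=0$, and hence $\tilde x(0)=\xi$. ∎

### C. Unpredictable Paths

We now choose the path at random so that any given curve rarely meets the tube. The construction is a continuous analogue of those in [15], [16], and the moment estimate is Khas'minskii's argument [20].

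**Lemma 4 (Most Experiments Are Quiet).** *There is a random path $\gamma$ such that, for every $\nu>0$ and every fixed experiment of duration $T$,*

$$
\mathbb P(\text{the experiment is not quiet for }\gamma)\le2\lceil T\rceil\exp\!\Big(-\frac{\kappa\nu}{\Gamma\rho^2}\Big).
$$

*Proof.* **Step 1: Construction.** Let $J=\lfloor\log_2(1/\delta)\rfloor$. For $0\le j\le J$, let $\gamma_j$ linearly interpolate values placed at the nodes $2^j\delta\,\mathbb Z$. All node values are independent and uniform on $[-1,1]^k$. Set

$$
\gamma=\frac1{40}\sum_{j=0}^J\chi_j2^j\delta\,\gamma_j,\qquad
\chi_j=\begin{cases}\frac1{2(j+1)^2},&k=2,\\[2pt] \frac1{J+1},&k=1.\end{cases}
$$

Since $\sum_j\chi_j\le1$, this is a path.

**Step 2: Prediction.** Fix a continuous curve $y(\cdot)$ on an interval $I$ of length at most one. Let $\mathcal E_s$ be the event $\|y(s)-\gamma(s)\|\le2\delta$.

Take $s<s'$ in $I$ with $t=s'-s\in[2^{j+1}\delta,2^{j+2}\delta)$ for some $0\le j\le J$. The value at the level-$j$ node nearest to $s'$ does not affect $\gamma$ on $(-\infty,s]$. Its coefficient in $\gamma(s')$ is at least $\chi_j2^j\delta/80$. Conditioning on all other node values gives

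$$
\mathbb P\big(\mathcal E_{s'}\mid\gamma|_{(-\infty,s]}\big)\le\pi(t):=\Big(\frac{160}{\chi_j2^j}\Big)^k .
$$

Put $\pi(t)=1$ for $t<2\delta$. Then

$$
\Pi:=\int_0^1\pi(t)\,dt\le2\delta+\sum_{j=0}^J2^{j+1}\delta\Big(\frac{160}{\chi_j2^j}\Big)^k\le C\Gamma\delta .
$$

Indeed, the sum is at most $C\delta\sum_j(j+1)^42^{-j}$ for $k=2$, and it equals $320(J+1)^2\delta$ for $k=1$.

**Step 3: Time in the tube.** Let $X$ be the measure of $\{s\in I:\mathcal E_s\text{ occurs}\}$, and let $s_0$ be the left endpoint of $I$. Successive conditioning gives

$$
\mathbb E X^n\le n!\int_{s_1<\dots<s_n\text{ in }I}\ \prod_{i=1}^n\pi(s_i-s_{i-1})\,ds_1\cdots ds_n\le n!\,\Pi^n .
$$

Hence $\mathbb Ee^{X/(2\Pi)}\le2$, and so $\mathbb P(X>t)\le2e^{-t/(2\Pi)}$.

Apply this to $y=\bar p/\bar r$, parametrized by $s=-\ln\bar r$, on one time window of Definition 5. Since $\dot s=\beta$ and $|\bar w|\le\delta/8$, the integral of $|\bar w|$ over the window is at most $\delta X/(8\beta)$. It exceeds $\nu/40$ with probability at most $2\exp(-\beta\nu/(10\delta\Pi))$. We conclude by using $\beta\ge\lambda/2$ and $\delta\le C\rho$, and summing over the $\lceil T\rceil$ windows. ∎

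## V. Lower Bounds

Let $x^\circ=R\mathbf e_1$ and $H=\eta^{-2}\ln(2M)$. Since $\ln M\le C/\eta$, we have $H\le C\eta^{-3}$. By the choice of $\beta$, we also have $Me^{-\alpha H}=\frac12e^{-\beta H}$. If $\ln(R/c)\ge C\eta^{-3}$ with $C$ large enough, then $c<\frac12Re^{-\beta H}$, and so

$$
\|x(0)\|=R\ \text{ and }\ r(H)=Re^{-\beta H}\quad\Longrightarrow\quad\text{(4) fails at }t=H.\tag{16}
$$

### A. Sample Complexity without Demonstrations

**Theorem 2 (Lower Bound for All Learners).** *Let $d\ge3$, let $\eta$ be sufficiently small, and suppose $\ln(R/c)\ge C\eta^{-3}$. For $0<\nu\le\rho$, with $\Gamma$ as in (10),*

$$
N^*(\nu)\ge\frac{\kappa}{\ln^3(1/\rho)}\exp\!\Big(\frac{\kappa\nu}{\Gamma\rho^2}\Big).
$$

*Proof.* Equip $f_\gamma$ with the following error rule. Quiet experiments return the blank trajectory, which Lemma 3 permits because $\rho\le\theta/20$. All other experiments are exact.

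Take a learner that meets Definition 3 with budget $N$, and fix its random seed. Answer its experiments with blank trajectories. This produces a list of experiments that does not depend on $\gamma$. If the learner returns a controller, run that controller on $\bar f$ from $x^\circ$ with exact readings. Let $u^\circ$ be the resulting input, and append $(x^\circ,u^\circ,H)$ to the list.

Suppose that the whole list is quiet for $\gamma$. On $f_\gamma$, the learner then receives the same records, so it returns the same controller or none. By Lemma 3, $\bar\phi(t,x^\circ,u^\circ)$ is a reading of the trajectory of $f_\gamma$ from $x^\circ$ under $u^\circ$, for every $t\le H$. Given these readings, the controller applies $u^\circ$. We have thus found a closed-loop trajectory with $r(H)=Re^{-\beta H}$. By (16), the controller is not adequate.

Since $f_\gamma\in\mathcal F$, it follows that for each $\gamma$ the list contains a non-quiet experiment with probability at least $1/2$ over the seed. The list has at most $N(\tau+1)+H+1\le CN\eta^{-3}$ time windows. Averaging over the random path of Lemma 4 gives

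$$
\frac12\le CN\eta^{-3}\exp\!\Big(-\frac{\kappa\nu}{\Gamma\rho^2}\Big).
$$

The result follows from $1/\eta\le C\ln(1/\rho)$. ∎

Taking logarithms in Theorems 1 and 2 gives matching bounds.

**Corollary 1 (Sharp Exponent).** *Let $d\ge4$ and $m\ge2$, let $\eta$ be sufficiently small, and suppose $C\eta^{-3}\le\ln(R/c)\le1/\rho$. Then*

$$
\ln N^*(\nu)=\Theta\big(\nu/\rho^2\big)\qquad\text{for }\ \rho^2\ln(1/\rho)\le\nu\le\kappa\rho .
$$

**Remark 1 (Accuracy–Complexity Trade-off).** In the setting of Corollary 1, polynomially many trajectories in $1/\rho$ suffice exactly when $\nu=O(\rho^2\ln(1/\rho))$. Replacing the demonstrator at polynomial cost therefore requires about twice as many accurate digits. At $\nu=\kappa\rho$, the same task takes $O(\rho^{-d}\ln(R/c))$ demonstrations or $\exp(\Theta(1/\rho))$ experimental trajectories.

### B. Searching for a Verified Input

The algorithm in [1, Section V] looks for an input at each center, for example by path integral sampling. We now bound the cost of such a step when the data are exact.

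A **norm-guided search** at $x$ runs exact experiments from $x$, adaptively and possibly at random. Its only information about the plant, beyond the parameters, consists of the functions $t\mapsto\|\phi(t,x,u)\|$. It succeeds if an initial segment of a tried input passes (5) at center $x$ with some positive radius. This model includes fixed input libraries, random shooting, and iterated sampling at one center with any cost computed from the input and the norm. Rollouts are counted as in Definition 3.

**Theorem 3 (Cost of Norm-Guided Search).**

1. *There is a fixed list of at most $\exp(C/\rho)$ inputs of duration $\tau$ such that, for every $f\in\mathcal F$ and every $x\ne0$, one of them passes (5) with radius $\rho\|x\|/2$.*
2. *Let $d\ge3$ and let $\eta$ be sufficiently small. A norm-guided search at a point of the positive first axis that succeeds with probability at least $1/2$ on every $f\in\mathcal F$ needs a budget of at least $\exp(\kappa/(\Gamma\rho))$ rollouts.*

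*Proof.* For the first part, apply Lemma 1 with $\Delta=\rho/(2C_0)$ and $s_{i+1}=s_i+\Delta e^{\lambda s_i/2}$. At most $1+e^{-\lambda n/2}/\Delta$ slots begin in $[n,n+1)$. So at most $C/\rho$ slots begin before $\tau$, and we list all their sign patterns. For the input $v$ given by Lemma 1, (2) yields

$$
e^{\alpha\tau}\Big(\|\phi(\tau,x,v)\|+\frac\rho2\|x\|e^{\tau}\Big)\le(1-\rho)\|x\|\le\|x\|-\frac\rho2\|x\|.
$$

For the second part, define quietness using $\nu=\rho$. Consider a quiet experiment from a point $x$ on the positive first axis. By Lemma 3, the exact trajectory of $f_\gamma$ has $r(t)=e^{-\beta t}\|x\|$. By (13), its norm is also $e^{-\beta t}\|x\|$. This observation does not depend on $\gamma$, and no initial segment passes (5) because $\beta<\alpha$.

Fix the seed, and list the experiments chosen when every observation is $e^{-\beta t}\|x\|$. The search fails on $f_\gamma$ if all of them are quiet. As in Theorem 2, Lemma 4 gives $\frac12\le2N(\tau+1)\exp(-\kappa/(\Gamma\rho))$. For small $\eta$, the prefactor is absorbed by decreasing $\kappa$. ∎

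Since $1/\rho\ge e^{(1+\alpha)\tau}$, this cost is doubly exponential in the horizon. In contrast to bounds stated for a given number of time steps, no discretization is imposed here: the plant itself forces the fine time resolution.

### C. Necessary Sensor Accuracy

Finally, the range of $\nu$ in Proposition 1 and Theorem 1 can be enlarged by at most a constant factor.

**Theorem 4 (Accuracy Limit).** *Let $d\ge2$, let $\eta$ be sufficiently small, and suppose $\ln(R/c)\ge C\eta^{-3}$. There is a plant in $\mathcal F$ for which no controller is adequate when $\nu\ge C\rho$.*

*Proof.* Drop the block $p$ from Definition 4, and let $f^\pm$ be the fields in which the median is replaced by $az\pm\theta$. Put

$$
f=\tfrac{1+u_1}2f^++\tfrac{1-u_1}2f^-.
$$

This plant is 1-Lipschitz by Step 1 of Lemma 2, and (13) still holds. For $|z|\le4\eta$,

$$
\dot z=\mu z+\theta u_1+(\sigma(z)-\beta)z .
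$$

If $z\ge0$, the input $u_1=1$ gives (14). The case $z<0$ is symmetric. Step 3 of Lemma 2 therefore shows that $f\in\mathcal F$.

Feed any controller the readings $e^{-\beta t}x^\circ$, and let $u$ be its response. The function

$$
z(t)=-\theta\int_t^\infty e^{-\mu(s-t)}u_1(s)\,ds
$$

satisfies $|z|\le\theta$ and $\dot z=\mu z+\theta u_1$. Thus $r=Re^{-\beta t}$ and $q=rz$, with all other coordinates zero, form a trajectory of $f$ under $u$. For $\nu\ge\theta$, the readings are valid for this trajectory. By (16), it violates (4). ∎

## VI. Conclusions

We have separated the number of trajectories that a chain policy stores from the number needed to find them. For the plants of Definition 1 under Assumption 1, with $\alpha$ close to $\lambda$ and $R/c$ large, the results are as follows:

1. For $d\ge2$, the margin $\rho$ of Siegelmann and Mallada is, up to constants, the largest relative sensor error that can be tolerated on every plant.
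2. Below a small multiple of that margin, for $d\ge4$ and $m\ge2$, learning without demonstrations costs $\exp(\Theta(\nu/\rho^2))$ trajectories, up to factors polynomial in $1/\rho$ and $\ln(R/c)$. Chain policies attain this exponent, and no learner improves its order.
3. In the same dimensions, norm-guided search costs $\exp(\Theta(1/\rho))$ rollouts even with exact data.

Theorem 2 relies on worst-case errors in both the initial state and the record, and it makes no claim about independent random errors. The hard plants are Lipschitz but not smooth, and they decay at rate $\beta$ under every input, so the difficulty lies in reaching the prescribed rate. We have not determined the polynomial prefactor, whether the logarithmic loss for $d=3$ or $m=1$ is real, or the cost of learning in the plane.
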